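# A SHARP THRESHOLD FOR INSTANCE-OPTIMAL LINEAR DISCRIMINANT ANALYSIS WITH SPARSE AND DENSE SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the discriminant directions have a dense part and the dimension $p$ exceeds the sample size $n$, the Bayes error is usually out of reach, and it is unclear how well any classifier can do. We compare classifiers with an oracle that is given $s$ important variables and the whole population distribution, up to a rotation of the other variables. We construct a single classifier that, from $(1+o(1))n$ observations, comes within $o(1)$ of the error that this oracle achieves from $n$. For bounded signal strength, it does so at every Gaussian model as long as $s\{\log(ep/s)+\log^2\kappa\}=o(n)$, where $\kappa$ is the condition number of the covariance. For $p\ge n$ this condition is also necessary. The guarantee follows from a finite-sample bound for any fixed number of classes, with no structural assumption on the covariance or the signals.

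*Key words and phrases:* Instance optimality, linear discriminant analysis, oracle inequality, sparse and dense signals.

## 1. Introduction

High-dimensional linear discriminant analysis (LDA) is well understood under sparsity. Sparse methods approach the Bayes rule (Cai and Liu, 2011; Mai et al., 2019), and the optimal rate is known for well-conditioned covariances (Cai and Zhang, 2019). Wang, Ren and Mai asked whether sparsity can be relaxed. Following the lava estimator of Chernozhukov et al. (2017), they wrote each discriminant direction as a sparse vector plus a dense one, and proposed a penalized method called SD-LDA. They proved consistency when $p\log p=o(n)$, observed good performance when $p>n$, and left the theory of that regime open.

However, consistency is not the right goal in that regime. When $p$ is at least of order $n$, a general dense signal can be learned only in part. What one wants is a classifier that extracts as much from the two kinds of signal as any method could. Since the attainable excess error does not vanish, optimality up to a constant factor says little.

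We give such a classifier, and we determine when one exists. The benchmark is an oracle that knows everything about the population except the orientation of the variables outside a set of size $s$. It can be matched uniformly exactly when $s\{\log(ep/s)+\log^2\kappa\}=o(n)$. The first term is the familiar cost of variable selection. The second comes from an interaction of the two kinds of signal: each known variable helps the oracle to locate dense directions at every scale of the spectrum.

The closest earlier results treat dense signals alone. Ridge regression is asymptotically minimax over spheres for isotropic designs (Dicker, 2016), and the limiting error of regularized LDA is known (Dobriban and Wager, 2018). For regression with $p\asymp n$ and bounded covariance, Lu et al. (2026) and Stark et al. (2026) study optimality within the class of spectral filters. Our competitors are arbitrary classifiers. Oracles that know a parameter up to a symmetry go back to Robbins (1951); see also Orlitsky and Suresh (2015). Yekutieli et al. (2026) use the full rotation group in this way for covariance estimation, and approach their oracle in simulations.

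Fixing $s$ variables brings a new difficulty. The oracle then knows at least $s^2/2$ parameters, which may be far more than $n$, so one cannot select among candidate oracles by validation. We show instead that almost all of its knowledge is useless for classification.

Section 2 defines the oracle and the classifier. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Materials that follow.

## 2. Methodology

### 2.1 Background

The LDA model $P$ for a label $y\in\{1,\dots,K\}$ and a predictor $x\in\mathbb R^p$ is
$$\Pr(y=k)=\pi_k,\qquad x\mid y=k\sim N(\mu_k,\Sigma),\qquad \Sigma\succ0 .$$
Its discriminant directions are $\theta_k=\Sigma^{-1}(\mu_k-\mu_1)$. Put
$$\kappa=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma),\qquad \Delta^2=\max_k\mu_k^T\Sigma^{-1}\mu_k .$$
For a possibly randomized classifier $\hat C$ trained on $n$ observations, $\mathrm{Err}_n(\hat C,P)$ is the probability that it misclassifies a new observation.

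### 2.2 The "Sparse+Dense" Oracle

For $A\subset\{1,\dots,p\}$, let $\mathbb G_A$ be the group of orthogonal matrices that fix the coordinate vectors $e_j$, $j\in A$. Let $UP$ be the model with means $U\mu_k$ and covariance $U\Sigma U^T$. The oracle error is
$$\mathrm{Err}^*_n(P,A)=\inf_{\hat C}\ \sup_{U\in\mathbb G_A}\mathrm{Err}_n(\hat C,UP).\tag{2.1}$$
The classifier in (2.1) may be designed with full knowledge of $P$ and $A$. Thus the variables in $A$ are known individually, and the others only collectively. No decomposition of $\theta_k$ is involved, so there is no identifiability issue.

If every $\theta_k$ is supported on $A$, then (2.1) is the Bayes error. In general, it is at most the error at $P$ of any $\mathbb G_A$-invariant classifier. Examples are all spectral shrinkage rules, and SD-LDA with its sparse part restricted to $A$ and ideal tuning.

### 2.3 Estimation

Let $X\in\mathbb R^{N\times p}$ hold $N-1$ training predictors and, in its last row, the predictor to be classified. Let $X_A$ denote its columns in $A$, where $|A|\le s$, and let $G=XX^T$.

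Fix an integer $m>s$. Order the eigenvectors of $G$ with positive eigenvalues, cut them into consecutive groups of $m$, and discard the remainder. The span of each group is a *block*. The kernel of $G$ is one more block if its dimension is at least $m$. Let $\Pi_b$ project onto the vectors of block $b$ that are orthogonal to the columns of $X_A$, and let $m_b$ be its rank. For $\rho>0$ and $Y\in\mathbb R^{N\times K}$, define
$$F(Y)=\frac12\sum_b m_b\log\det(V_b+\rho I),\qquad V_b=Y^T\Pi_bY/m_b.\tag{2.2}$$
For a labeling $\mathbf y=(y_1,\dots,y_N)$ with class sizes $n_k$, put $\bar Y_{ik}=(N/n_k)^{1/2}1\{y_i=k\}$ and
$$w(\mathbf y)=n_1!\cdots n_K!\ e^{-F(\bar Y)}.\tag{2.3}$$
We read $F(\bar Y)$ as $0$ if a class is empty. The basic rule chooses the label $y_N$ that maximizes $w$. The rule with $d$ *hidden labels* first sums $w$ over the labels of the last $d$ training points.

Criterion (2.2) is a profile likelihood for regressing the labels on $X_A$, with separate coefficients and residual covariance in each block. In the mixed-model reading of lava (Nava et al., 2026; see also Zhou et al., 2013), the coefficients are common to all blocks and the variance is affine in the eigenvalue. We drop both restrictions. Blocking is a classical device of adaptive estimation (Goldenshluger and Tsybakov, 2001).

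The next example shows why the selected variables should be allowed to act differently in different blocks.

**Example 1.** Let $p=sJ$ and $A=\{1,\dots,s\}$. Take an orthonormal basis $\{v_{ji}\}_{j\le J,\,i\le s}$ with $e_i=J^{-1/2}\sum_jv_{ji}$, and let $\Sigma v_{ji}=e^{j\delta}v_{ji}$. Projecting $e_i$ on the $j$th eigenspace reveals $v_{ji}$, so $s$ known variables point to $sJ$ directions. Section S5 shows that the sample covariance recovers a constant fraction of this information when $\delta=\sqrt{s/n}$ and $p$ is a small multiple of $n$. In that case $s\log^2\kappa\asymp n$.

### 2.4 Algorithm

Given $s$ and $n+2n'$ observations, with $1\le n'\le n$, set the last $n'$ aside. The candidates are the rules of Section 2.3 trained on the first $N-1$ observations, with
$$|A|\le s,\quad s<m\le n,\quad \rho\in\{2^{-1},\dots,2^{-n}\},\quad n<N\le n+n',\quad 0\le d<N-n .$$
Let $\hat C$ be a candidate with the fewest errors on the observations set aside. Let $\hat C_0$ be the corresponding choice among candidates with $d=0$. Evaluating such a candidate takes one eigendecomposition and a least squares fit in each block.

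## 3. Theory

We make one assumption.

(A1) $\min_k\pi_k\ge\pi_0>0$.

Constants $C,c,c_0>0$ depend only on $K$ and $\pi_0$. For $1\le s<n$ with $s\le p$, put
$$L=\log\frac{e\kappa n}{s},\qquad \eta=\min\Big\{1,\Big(\frac{sL^2}{n}\Big)^{1/4}\Big\},\qquad \ell=\log\frac{2+\Delta}{\eta},\qquad \varepsilon^2=\frac{n\eta\ell+s\log(ep/s)}{n'} .$$

**Theorem 1.** *For every LDA model satisfying (A1),*
$$\mathrm{Err}_{n+2n'}(\hat C,P)\le\min_{|A|\le s}\mathrm{Err}^*_n(P,A)+C\varepsilon .$$
*If $s\ge\log n$, the same holds for $\hat C_0$, with $\{(1+\Delta^2)\varepsilon\}^{1/2}$ in place of $\varepsilon$.*

For $\hat C$, the dimension, condition number and signal strength enter only through logarithms. If all three are polynomial in $n$, then $s=o(n/\log^6n)$ gives $\varepsilon\to0$ for some $n'=o(n)$. Factor models and power-law spectra are therefore covered.

Theorem 1 also gives minimaxity without a constant factor. Consider any class defined by $\theta_k=\delta_k+\beta_k$, with the $\delta_k$ supported on a common set of at most $s$ variables, together with restrictions on $\|\beta_k\|_2$, on $\Delta$ and on the eigenvalues of $\Sigma$. With each $P$, this class contains the whole orbit in (2.1) for that set. Hence the maximum error of $\hat C$ over the class exceeds the minimax error for $n$ observations by at most $C\sup\varepsilon$. This holds for all such classes at once.

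We next determine when the oracle can be matched. Fix $\Delta_0>0$, and take sequences $1\le s_n<n\le p_n$ and $\kappa_n\ge1$. Let $\mathcal P_n$ contain all two-class models satisfying (A1), with at most $p_n$ predictors, $\kappa\le\kappa_n$ and $\Delta\le\Delta_0$. Define
$$\mathrm{Reg}_n(n^+)=\inf_{\tilde C}\sup_{P\in\mathcal P_n}\Big\{\mathrm{Err}_{n^+}(\tilde C,P)-\min_{|A|\le s_n}\mathrm{Err}_n^*(P,A)\Big\}.$$

**Theorem 2.** *If*
$$s_n\{\log(ep_n/s_n)+\log^2\kappa_n\}=o(n),\tag{3.1}$$
*then $\limsup\mathrm{Reg}_n(n^+)\le0$ for some $n^+=(1+o(1))n$. If (3.1) fails, then $\limsup\mathrm{Reg}_n(Bn)>0$ for every fixed positive integer $B$.*

The upper bounds rest on a structural result. The statistic $\mathcal T=(G,X_A)$ is a maximal invariant of $X$ under $\mathbb G_A$. Let $\mathbb P$ be the joint law of $(\mathcal T,\mathbf y)$, and let $\mathbb Q(\mathbf y\mid\mathcal T)\propto w(\mathbf y)$.

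**Theorem 3.** *Assume (A1) and $\eta\ell\le c_0$. Let $|A|\le s$, $n<N\le2n$, $m=\lceil s/\eta\rceil$ and $\frac12\le\rho(1+\Delta^2)/\eta\le1$. Then*
$$E\,\mathrm{KL}\{\mathbb P(\mathbf y\mid\mathcal T)\,\|\,\mathbb Q(\mathbf y\mid\mathcal T)\}\le CN\eta\ell .$$

The exact law of the labels given $\mathcal T$ involves an integral over $\mathbb G_A$ and depends on the unknown parameters. Theorem 3 replaces it by the explicit formula (2.3), at a small cost per observation.

## 4. Discussion

Under (3.1), sparse and dense signals can be used together with no asymptotic loss, and beyond (3.1) they cannot. The threshold is sharp, but we do not claim that the rate in Theorem 1 is. The search over $A$ is exhaustive, and $\hat C$, unlike $\hat C_0$, also sums over hidden labels. Whether a convex relaxation has the same guarantee for well-conditioned covariances is open. The proofs use normality throughout, and we have not studied numerical performance.

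## Supplementary Materials

### S1. Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Sections S1–S4 use the setting of Theorem 3, with $c_0$ small. Then
$$n=sL^2/\eta^4,\qquad \ell/c_0\le1/\eta\le m\le2\eta^3n/L^2,\qquad m_b\ge m/2,\qquad\log(1/\rho)\le C\ell,$$
and there are at most $\eta N$ blocks. An event is *likely* if its probability is at least $1-Ce^{-cm}$.

We use three standard facts about a standard Gaussian matrix $Z\in\mathbb R^{N\times r}$.

**(F1)** For fixed $B$, $\|ZBZ^T-(\mathrm{tr}B)I\|\le C(\sqrt N\|B\|_F+N\|B\|)$ with probability at least $1-2e^{-N}$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013) combined with a net.

**(F2)** With probability at least $1-2e^{-t^2/2}$, the singular values of $Z$ lie between $|\sqrt N-\sqrt r|-t$ and $\sqrt N+\sqrt r+t$ (Davidson and Szarek, 2001).

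**(F3)** (Muirhead, 1982.) If $r\ge N$, write $Z=W^{1/2}O$ with $OO^T=I$. Lebesgue measure becomes $\pi^{Nr/2}\Gamma_N(r/2)^{-1}(\det W)^{(r-N-1)/2}dW\,dO$, where $dO$ is the uniform probability. If $r=K$ and $N\ge2K$, then $Z=\mathcal UR$, with $\mathcal U$ a uniform orthonormal frame and $R$ an independent upper triangular matrix. The entries of $R$ are independent chi and normal variables. Its density is therefore at least $\exp(-C-C\|R-\sqrt NI\|_F^2)$ when $\|R-\sqrt NI\|_F\le\sqrt N/2$.

Since $\det(B^TVB+\rho I)=(\det B)^2\det\{V+\rho(BB^T)^{-1}\}$, we also have
$$|F(YB)-F(Y)|\le CN\|B-I\|\quad\text{if }\|B-I\|\le1/2.\tag{S1}$$

**Gaussian labels.** Let $M$ have columns $\sqrt{\pi_k}\mu_k$, so that $\|\Sigma^{-1/2}M\|\le\Delta$. The LDA model is
$$X=YM^T+Z\Sigma^{1/2},$$
where the rows of $Y$ are $e_{y_i}^T/\sqrt{\pi_{y_i}}$. Until the end of Section S2 we instead take $Y$ standard Gaussian, and call the resulting law $\mathbb P_0$.

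Put $S=G-\tau I$ and $\xi=(Y,X_A,S)$, where the constant $\tau$ is chosen in Lemma 1. Invertible $N\times N$ matrices act by $T\xi=(TY,TX_A,TST^T)$. If $p>4N$, let $f$ be the Lebesgue density of $\xi$. If $p\le4N$, take $\tau=0$, and let $f(\xi)$ be the density of $(Y,X)$ at $(Y,XU)$, averaged over $U\in\mathbb G_A$. In both cases $f(O\xi)=f(\xi)$ for orthogonal $O$.

The conditional density $p(Y\mid\mathcal T)$ is proportional to $f$. It is a mixture of Gaussian densities with independent rows of covariance $(I+M^T\Sigma^{-1}M)^{-1}$. Hence
$$\log p(Y\mid\mathcal T)+\tfrac12(1+\Delta^2)\|Y\|_F^2\ \text{ is convex},\qquad p(Y\mid\mathcal T)\le(1+\Delta^2)^{NK/2}.\tag{S2}$$

Finally, suppose that $T$ is a function of $S$ with $TST^T=S$ and $|\det T|=1$. Then
$$E_0\{f(T\xi)/f(\xi)\mid S\}\le1.\tag{S3}$$
For $p>4N$ this is a change of variables. For $p\le4N$, rotate $X$ by a uniform element of $\mathbb G_A$, which leaves $\xi$ unchanged. Given $S$, the pair $(Y,X)$ then has density proportional to $f$ with respect to $dY$ times the unique right-invariant probability on $\{X:XX^T=S\}$. The map $T$ preserves this measure, because it commutes with right multiplication.

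### S2. Three lemmas for Gaussian labels

**Lemma 1.** *There are a constant $\tau$ and an interval $\mathcal I$ of length at most $CL$ for which the following are likely.*

*(a) $\|Y\|_F^2\le CN$, and $S\succeq0$ has the same kernel as $G$. All but $2\eta N$ of the positive eigenvalues $\sigma$ of $S$ satisfy $\frac12\log\sigma\in\mathcal I$.*

*(b) There is a matrix $\Psi=\Psi(\xi)$ with $\|\Psi\|\le CN$ such that, for all $\|H\|\le c$,*
$$\log f((I+H)\xi)\ge\log f(\xi)+\langle\Psi,H\rangle-CN\|H\|_F^2-1.\tag{S4}$$

*Proof.* Write $T=I+H$. The value $f(\xi)$ is the integral of a joint density over the fibre of latent variables above $\xi$. We construct a likely event $\mathcal G$, and an injection from the part of that fibre in $\mathcal G$ into the fibre above $T\xi$. Under it, the logarithm of density times Jacobian will increase by at least $\langle\Psi',H\rangle-CN\|H\|_F^2$, where $\Psi'$ does not depend on $H$ and $\|\Psi'\|\le CN$. This suffices for (b). Indeed, it is likely that $\Pr(\mathcal G\mid\xi)\ge1/2$, and then Jensen's inequality gives (S4) with $\Psi=E(\Psi'\mid\xi,\mathcal G)$.

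*Case $p\le4N$.* Map $(Y,X)$ to $(TY,TX)$. The log density changes by $-\frac12\langle T^TT-I,YY^T+ZZ^T\rangle$, and $\|YY^T+ZZ^T\|\le CN$ is likely. This gives (b).

By interlacing and (F2) applied to a submatrix, it is likely that all but $\lceil\eta N\rceil$ singular values of $Z$ lie in $[c\eta\sqrt N,C\sqrt N]$. Since $YM^T$ has rank at most $K$ and $\log(\kappa/\eta)\le CL$, part (a) follows.

*Case $p>4N$. Step 1: a decomposition.* Split $\mathbb R^p$ into at most $1+\log_2\kappa$ spectral subspaces of $\Sigma$, each with eigenvalues in a dyadic range $[\lambda,2\lambda)$. In each, take the subspace orthogonal to all $\mu_k$ and all $e_i$, $i\in A$. Let $P_0$ project onto the orthogonal complement of the sum of these subspaces. Its rank is $p_0\le(s+K)(1+\log_2\kappa)\le N$.

List these subspaces from the top of the spectrum downwards. Let $P_1$ project onto their first $p_1=2N$ dimensions, splitting one of them if necessary. Let $P_2,P_3,\dots$ project onto the remaining nonzero pieces, one for each dyadic range, with ranks $p_j$. For $j\ge1$, let $\lambda_j$ be the lower end of the lowest range that piece $j$ meets. Then $\sum_{j\ge1}\lambda_j\le3\lambda_1$.

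Call $j\ge1$ *active* if $p_j\ge2N$, and put
$$v=\sum_{j\text{ active}}\lambda_j^2p_j,\quad \alpha_j=\frac{\lambda_j^2p_j}{v},\quad G_j=XP_jX^T,\quad t_j=\mathrm{tr}(\Sigma P_j),\quad\Gamma_j=\Sigma^{1/2}P_j\Sigma^{-1/2}.$$
We have $v\ge2N\lambda_1^2$ and $\sum_{j\ge1}\lambda_j^2p_j\le3v$. The matrix $\Gamma_j$ has rank and trace $p_j$, and norm at most $\sqrt2$. Also $M^TP_j=0$ for $j\ge1$.

Let $\omega=C\sqrt{Nv}$ and $B=\sum\alpha_j\Gamma_j/t_j$, the sum being over active $j\ge2$. Note that $\|B\|_F^2\le C/v$ and $\|B\|\le C\lambda_1/v$. By (F1) and (F2), the following bounds hold together on a likely event $\mathcal G$:

- $\|Y\|_F^2\le CN$ and $\|Z\Sigma^{1/2}(P_0+P_1)\|^2\le CN\lambda_{\max}(\Sigma)$;
- $\|Z\Gamma_j\|^2\le C(p_j+N)$ and $\|Z\Gamma_jZ^T-p_jI\|\le C(\sqrt{Np_j}+N)$ for all $j$;
- $G_j\succeq c\lambda_jp_jI$ for active $j$, and $\|G_j-t_jI\|\le C\lambda_j\sqrt{Np_j}$ for active $j\ge2$;
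- $\|\sum_{j\ge2}(G_j-t_jI)\|\le\omega$ and $\|ZBZ^T-(\mathrm{tr}B)I\|\le C\sqrt{N/v}$.

Set $\tau=\sum_{j\ge2}t_j-2\omega$ and $\tilde G=\sum_{j\ge2}G_j-\tau I$. On $\mathcal G$,
$$S=XP_0X^T+G_1+\tilde G,\qquad\omega I\preceq\tilde G\preceq3\omega I .$$
Since $\omega\ge N\lambda_{\min}(\Sigma)$, all but $K$ eigenvalues of $S$ lie in $[\omega,C\kappa\omega]$. This proves (a).

*Step 2: the map.* Let $\dot G=T\tilde GT^T-\tilde G$. Put $G_1^\circ=TG_1T^T$, and $G_j^\circ=G_j$ for $j\ge2$. For active $j$, let $B_j=\alpha_j\dot G(G_j^\circ)^{-1}$. In both the operator and the Frobenius norm,
$$\|B_j\|\le C\lambda_j\sqrt{N/v}\,\|H\|\le C\|H\|.\tag{S5}$$
Define $T_0=T$ and $T_1=(I+B_1)^{1/2}T$. Let $T_j=(I+B_j)^{1/2}$ for the other active $j$, and $T_j=I$ otherwise. Square roots are given by the binomial series. Map $Y$ to $TY$ and $XP_j$ to $T_jXP_j$.

Since $B_jG_j^\circ=G_j^\circ B_j^T$, each active $G_j$ becomes $G_j^\circ+\alpha_j\dot G$. Thus $\xi$ becomes $T\xi$.

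Use the coordinates $(G_j,O_j)$ of (F3) on the active pieces. Each $O_j$ is multiplied by an orthogonal matrix that does not depend on any of the frames, so the measures $dO_j$ are preserved. In the other coordinates the map is affine. Its Jacobian between fibres is
$$(\det T)^{p_0-|A|}\det\{I+(1-\alpha_1)(T\otimes T-I)\},$$
where $T\otimes T$ acts on symmetric matrices. Expanding in the eigenvalues of $H$, the logarithm of this is $a\,\mathrm{tr}H+O(N\|H\|_F^2)$ for a constant $0\le a\le3N$.

*Step 3: the density.* Put $\nu_0=0$, and $\nu_j=p_j-N-1$ for active $j$. Up to a constant, the negative log density is
$$\tfrac12\|Y\|_F^2+\tfrac12\|Z\|_F^2-\tfrac12\sum_{j\text{ active}}\nu_j\log\det G_j .$$
The map sends $Z$ to $Z+\sum_j(T_j-I)Z\Gamma_j$, and the summands with $j\ge2$ are mutually orthogonal. So the negative log density increases by at most
$$\mathrm{tr}(HYY^T)+\sum_j\mathrm{tr}\{(T_j-I)(Z\Gamma_jZ^T-\nu_jI)\}+C\sum_j(p_j+N)\|T_j-I\|_F^2 ,$$
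where the sums run over $j=0$ and the active $j$. By (S5), the last sum is at most $CN\|H\|_F^2$. The first term and the terms $j=0,1$ are linear in $H$, with coefficients of norm at most $CN$, up to an error $CN\|H\|_F^2$.

For $j\ge2$ we may replace $T_j-I$ by $B_j/2$, with the same total error. These terms then sum to $\frac12\mathrm{tr}(\dot G\,\Xi)$, where
$$\Xi=\sum_{j\ge2\text{ active}}\alpha_jG_j^{-1}(Z\Gamma_jZ^T-\nu_jI).$$
Replacing $G_j^{-1}$ by $t_j^{-1}I$ and $\nu_j$ by $p_j$ changes the $j$th summand by at most $CN\lambda_j/v$ in norm, and turns $\Xi$ into $ZBZ^T-(\mathrm{tr}B)I$. Hence $\|\Xi\|\le C\sqrt{N/v}$, and $\|\tilde G\|\|\Xi\|\le CN$. Since $\dot G=H\tilde G+\tilde GH^T+H\tilde GH^T$, this term also has the required form. ∎

The next lemma shows that $\Psi$ is nearly scalar, in operator norm, on short stretches of the spectrum. Operator-norm control is what allows $s$ to be large.

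Let $\epsilon=\eta^2/L$. Cover $\mathcal I$ by at most $CL/\epsilon$ windows $[l\epsilon,(l+2)\epsilon]$, $l\in\mathbb Z$, taking all those that meet $\mathcal I$. Let $\mathcal W_l$ be spanned by the eigenvectors of $S$ whose eigenvalue $\sigma$ has $\frac12\log\sigma$ in window $l$. Its dimension $r_l$ satisfies $\sum r_l\le3N$. For $r_l>0$, let $\psi_l^+$ and $\psi_l^-$ be the maximum and minimum of $u^T\Psi u$ over unit vectors $u\in\mathcal W_l$. Put $o_l=\psi_l^+-\psi_l^-$.

**Lemma 2.** *It is likely that $\epsilon\sum_lo_l\le CN\eta$.*

*Proof.* Let $q=\lceil1/\eta\rceil$. Consider consecutive nonempty windows $l<l'$ in one residue class modulo $q$, and put $\delta=(l'-l)\epsilon\ge q\epsilon$. Let $o$ be the oscillation of $u^T\Psi u$ on the unit sphere of $\mathcal W=\mathcal W_l\oplus\mathcal W_{l'}$, and let $\chi_l=\psi_l^++\psi_l^-$. We claim that, on the event of Lemma 1,
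$$o/2\le\chi_{l'}-\chi_l+C(r_l+r_{l'}+z_l)/\delta+CN\delta,\tag{S6}$$
for a variable $z_l\ge0$ with $E_0(e^{z_l}\mid S)\le2$. If $\delta$ exceeds a small constant, this holds with $z_l=0$, because $\|\Psi\|\le CN$. So assume that $\delta$ is small.

Let $Q$ project onto $\mathcal W_{l'}$. For unit $u\in\mathcal W$, put
$$O_u=I-2uu^T,\qquad g(u)=\langle\Psi,O_uQO_u-Q\rangle,\qquad g^*=\max_ug(u).$$
Take unit vectors $a\in\mathcal W_l$ and $b\in\mathcal W_{l'}$. Suitable reflections in their span give $O_uQO_u-Q=xx^T-bb^T$, and also $O_uQO_u-Q=aa^T-xx^T$, for any unit $x$ in that span. Every unit $x\in\mathcal W$ lies in such a span, so $o\le\psi_{l'}^+-\psi_l^-+2g^*$. Taking $x=a$ in the first form gives $\psi_l^+-\psi_{l'}^-\le g^*$. Adding the two bounds,
$$o\le\chi_{l'}-\chi_l+3g^*.\tag{S7}$$

To bound $g^*$, let $D$ equal $e^{-l\epsilon}S^{1/2}$ on $\mathcal W$ and the identity on its complement. Then $D=I+(e^\delta-1)Q+D'$, with $D'$ symmetric and $\|D'\|\le C\epsilon$. The matrix $T_u=DO_uD^{-1}$ satisfies the conditions of (S3). By orthogonal invariance, $f(T_u\xi)=f((I+H)\xi)$ with $H=(O_uDO_u-D)D^{-1}$.

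The matrix $O_uD'O_u-D'$ is symmetric, traceless, of rank at most two and supported on $\mathcal W$. Its inner product with $\Psi$ is therefore at most $C\epsilon o$ in absolute value. Dropping the factor $D^{-1}$ changes $H$ by at most $C\delta^2$ in nuclear norm. So (S4) gives
$$\log\{f(T_u\xi)/f(\xi)\}\ge\delta g(u)-C\epsilon o-CN\delta^2-1 .$$

The function $g$ is $Co$-Lipschitz on the sphere, again by tracelessness. Choose, as a function of $S$, a net of the sphere with at most $e^{C(r_l+r_{l'})}$ points, fine enough that $g$ reaches $g^*-o/12$ on it. Let $z_l$ be the positive part of the logarithm of the average of $f(T_u\xi)/f(\xi)$ over the net. By (S3), $E_0(e^{z_l}\mid S)\le2$. Since $\epsilon/\delta\le\eta$ is small,
$$g^*\le o/6+C(r_l+r_{l'}+z_l)/\delta+CN\delta .$$
Together with (S7), this proves (S6).

Now sum (S6) within each residue class, using $o_l\le o$. The $\chi_l$ telescope to at most $CN$, the distances $\delta$ sum to at most $CL$, and the last window has $o_l\le CN$. Summing over the $q$ classes,
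$$\epsilon\sum_lo_l\le CNLq\epsilon+\frac Cq\Big(N+\sum_lz_l\Big)\le C\eta\Big(N+\sum_lz_l\Big).$$
There are at most $CL^2/\eta^2$ windows. By Jensen's inequality, the average $\bar z$ of the $z_l$ has $E_0e^{\bar z}\le2$. Thus $\Pr(\sum z_l>N)\le2e^{-cN\eta^2/L^2}\le2e^{-cm}$. ∎

**Lemma 3.** *It is likely that*
$$\log p(Y\mid\mathcal T)\le-F(Y)-\tfrac12NK\log(2\pi e)+CN\eta\ell.\tag{S8}$$
*If $s\ge\log n$, it is also likely that $V_b\succeq c(1+\Delta^2)^{-1}I$ for all $b$.*

*Proof.* Work on the events of Lemmas 1 and 2. Call a block *narrow* if its values $\frac12\log\sigma$ lie in $\mathcal I$ and have range $\epsilon_b\le\epsilon$. The kernel block, if present, is also narrow, with $\epsilon_b=0$. The other blocks have total dimension at most $2\eta N+2m+CmL/\epsilon\le C\eta N$. Hence $\sum_{\text{narrow}}m_b\ge N-C\eta N$.

*Step 1: the density changes little along an orbit.* On a narrow block, let $D_b$ be the multiple of $S^{1/2}$ with smallest eigenvalue one, so that $I\preceq D_b\preceq e^{\epsilon_b}I$. On the kernel take $D_b=I$. Let $O_b$ be an orthogonal map of the block that fixes $D_b^{-1}X_{A,b}$, where the subscript $b$ denotes the component in the block. Let $T$ equal $D_bO_bD_b^{-1}$ on the narrow blocks and the identity elsewhere. Then $T$ fixes $(X_A,S)$.

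Since $Y$ has $K$ columns, every point $Y'=TY$ of the resulting orbit is reached with $\mathrm{rank}(O_b-I)\le2K$. As before, $f(T\xi)=f((I+H)\xi)$, where $H$ has blocks $H_b=(O_b^TD_bO_b-D_b)D_b^{-1}$. On the kernel, $H_b=0$. Any other narrow block lies in a window $l(b)$, and
$$|\langle\Psi,H_b\rangle|\le C\epsilon_bo_{l(b)}+CN\epsilon_b^2,\qquad\|H_b\|_F^2\le C\epsilon_b^2 .$$
The $\epsilon_b$ assigned to one window sum to at most $2\epsilon$, and $\sum_b\epsilon_b^2\le CL\epsilon$. So (S4) and Lemma 2 give, for every $Y'$ in the orbit,
$$\log p(Y'\mid\mathcal T)\ge\log p(Y\mid\mathcal T)-CN\eta.\tag{S9}$$

*Step 2: an entropy bound.* Let $\mathcal U$ be a uniform $r\times K$ frame with $r\ge2K$, let $V\succeq0$, and let $Z'$ be standard Gaussian. Then $W=\sqrt r\,\mathcal UV^{1/2}+\sqrt\rho Z'$ has differential entropy
$$\mathrm{Ent}(W)\ge\tfrac r2\log\det\{2\pi e(V+\rho I)\}-C\log(2+\|V\|/\rho).\tag{S10}$$
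To see this, let $W'=\mathcal URV^{1/2}+\sqrt\rho Z'$, with $R$ as in (F3). This matrix is Gaussian and $E(W'^TW')=E(W^TW)$. So the first term on the right of (S10) exceeds $\mathrm{Ent}(W)$ by exactly $\mathrm{KL}(W\|W')$.

Condition $W'$ on the event $\|R-\sqrt rI\|_F^2\le\min(1,\rho/\|V\|)$. By convexity, the divergence of $W$ from the conditioned law is at most $1/2$. Removing the conditioning adds at most the negative log probability of the event, which is at most $C\log(2+\|V\|/\rho)$ by (F3).

*Step 3: conclusion.* Keep $\xi$ fixed, and draw $Y'$ from the orbit using uniform $O_b$. Let $D$ equal $D_b$ on the narrow blocks and the identity elsewhere, and put $Y''=Y'+\sqrt\rho DZ'$. By (S9), (S2) and Gibbs' inequality,
$$\log p(Y\mid\mathcal T)\le E\log p(Y''\mid\mathcal T)+CN\eta\le-\mathrm{Ent}(Y'')+CN\eta .$$
Since $\det D\ge1$, we have $\mathrm{Ent}(Y'')\ge\mathrm{Ent}(D^{-1}Y'')$.

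In a narrow block, the part of $D^{-1}Y''$ orthogonal to $D_b^{-1}X_{A,b}$ has the form $W$, with $r=m_b$ and a matrix $V=\tilde V_b$ given by
$$m_b\,a^T\tilde V_ba=\min_\gamma\|D_b^{-1}(Y_ba-X_{A,b}\gamma)\|^2 .$$
Thus $e^{-2\epsilon}V_b\preceq\tilde V_b\preceq V_b$. These parts are independent. The remaining coordinates, at most $C\eta N$ of them, are independent normal variables of variance $\rho$. They contribute at least $-CN\eta\ell$ to the entropy.

We have $\sum_bm_b\mathrm{tr}V_b\le\|Y\|_F^2\le CN$. So the error terms in (S10) sum to at most $C\sum_b\{\|V_b\|+\log(2/\rho)\}\le CN\eta\ell$. By the inequality $\log x\le\eta x+\log(1/\eta)$, the blocks that are not narrow contribute at most $CN\eta\ell$ to $F(Y)$. This proves (S8).

For the last claim, condition on $X$. Then $Y$ contains independent additive noise of variance $(1+\Delta^2)^{-1}$ in each entry. With probability at least $1-Ke^{-cm}$, each column of $\Pi_bY$ therefore has squared distance at least $cm_b/(1+\Delta^2)$ from the span of the others. This gives the bound on $V_b$. A union bound over blocks applies, because $m\ge(\log n)/\eta$. ∎

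### S3. Proof of Theorem 3

*Passing to class labels.* Now let $Y$ have rows $e_{y_i}^T/\sqrt{\pi_{y_i}}$. The log density of $\mathbb P(\mathcal T\mid\mathbf y)$ with respect to $\mathbb P_0(\mathcal T)$ is
$$\Lambda=\log p(Y\mid\mathcal T)+\tfrac12\|Y\|_F^2+\tfrac12NK\log(2\pi).$$
By (S2), (A1) and $F(\bar Y)\le NK/2$, we always have $\Lambda+F(\bar Y)\le CN\ell$.

Let $R_0=\mathrm{diag}(n_k/\pi_k)^{1/2}$. By Hoeffding's inequality, $\|R_0-\sqrt NI\|_F^2\le C\ell$ with probability at least $1-\eta$. Fix such a labeling, so that $Y=\bar YR_0/\sqrt N$. Draw $R'$ uniformly from the upper triangular matrices with $\|R'\|_F\le\rho$, and put $Y^\pm=\bar Y(R_0\pm R')/\sqrt N$.

The conclusions of Lemma 3 are orthogonally invariant. Their conditional failure probability given the Gaussian label matrix thus depends only on its triangular factor. By (F3), the average of this probability at $Y^\pm$ is at most $Ce^{C\ell-cm}\le\eta$. The laws of $X$ given $Y$ and given $Y^\pm$ are within $\Delta\rho\le\eta$ in total variation. So, with $\mathbb P$-probability at least $1-C\eta$, the conclusions hold at both $(Y^+,\mathcal T)$ and $(Y^-,\mathcal T)$.

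On this event, apply (S2) at the midpoint $Y$ of $Y^\pm$, and then (S1). Since $\|Y\|_F^2\le NK+CN\eta$, we obtain $\Lambda+F(\bar Y)\le CN\eta\ell$. Therefore
$$E\{\Lambda+F(\bar Y)\}\le CN\eta\ell.\tag{S11}$$
If $s\ge\log n$, we also obtain, with probability at least $1-C\eta$,
$$\min_kn_k\ge cN,\qquad\bar Y^T\Pi_b\bar Y/m_b\succeq c(1+\Delta^2)^{-1}I\ \text{ for all }b.\tag{S12}$$

*Normalization.* We claim that $E_0e^{-F(\bar Y)}\le e^{CN\eta\ell}$ for every fixed labeling. This is trivial if a class is empty. Otherwise, by orthogonal invariance of $\mathbb P_0$, we may replace $\bar Y$ by $\sqrt N\mathcal U$ with $\mathcal U$ uniform, and fix $\mathcal T$.

Compare $\sqrt N\mathcal U$ with the Gaussian matrix $\mathcal UR$ on the event $\|R-\sqrt NI\|_F\le1$, which has probability at least $c$. By (S1),
$$E_{\mathcal U}e^{-F(\sqrt N\mathcal U)}\le e^{CN\eta}(2\pi e)^{-NK/2}\int e^{-F(Y)-\eta\|Y\|_F^2/2}dY .$$
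The integral, with its normalizing constant, factorizes. The at most $C\eta N$ directions outside the ranges of the $\Pi_b$ contribute at most $e^{CN\eta\ell}$. By (F3) and Stirling's formula, block $b$ contributes
$$\frac{(m_b/2e)^{m_bK/2}}{\Gamma_K(m_b/2)}\int_{V\succ0}\frac{(\det V)^{(m_b-K-1)/2}}{\det(V+\rho I)^{m_b/2}}\,e^{-\eta m_b\mathrm{tr}V/2}\,dV\le(m_b/\rho)^C .$$
Since $\log m_b\le\eta m_b+\log(1/\eta)$ and there are at most $\eta N$ blocks, the claim follows.

Let $\varpi(\mathbf y)$ be the probability distribution proportional to $n_1!\cdots n_K!$. Then $\mathbb P(\mathbf y)\le(N+1)^K\varpi(\mathbf y)$. Normalize $\varpi(\mathbf y)e^{-F(\bar Y)}\mathbb P_0(d\mathcal T)$ to a joint law, whose conditional law given $\mathcal T$ is $\mathbb Q$. By (S11) and the claim, the divergence of $\mathbb P$ from this joint law is at most $CN\eta\ell+K\log(N+1)\le CN\eta\ell$. The conditional divergence is no larger. ∎

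### S4. Proof of Theorem 1

We may assume that $\varepsilon$ is small, so that $\eta\ell\le c_0$. The parameters $m,\rho$ of Theorem 3 then occur among the candidates. The logarithm of the number of candidates is at most $s\log(ep/s)+C\log n\le Cn'\varepsilon^2$. By Hoeffding's inequality, validation adds at most $C\varepsilon$ to the error of any fixed candidate. It remains to find a good candidate for each $A$.

Put the uniform prior on $U$ in (2.1). The Bayes rule for this prior is invariant, and its error is at most $\mathrm{Err}_n^*(P,A)$. Hence the best predictor of $y_N$ from $\mathcal T$ and at least $n$ other labels has $\mathbb P$-error at most $\mathrm{Err}_n^*(P,A)$. Suppose that a predictive distribution has expected divergence $\zeta$ from the true conditional law of $y_N$. By Pinsker's inequality, its most probable label then has error at most $\mathrm{Err}_n^*(P,A)+\sqrt{2\zeta}$.

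**The rule $\hat C$.** We use the chain rule, as in Yang and Barron (1999). Take $N=n+n'$, and reveal $y_{n+1},\dots,y_N$ one at a time. By Theorem 3, one of these $n'$ predictions has expected divergence at most $CN\eta\ell/n'\le C\varepsilon^2$. By exchangeability, it is the prediction of a candidate with $d<n'$ hidden labels. This proves the first assertion.

**The rule $\hat C_0$.** Put $\beta=1+\Delta^2$. We may assume that $\beta\varepsilon$ is small. Let $r=\lceil n'\varepsilon\rceil\le2n'\varepsilon$. Let $h_t$ be the conditional entropy of $y_{t+1}$, given $y_1,\dots,y_t$ and the statistic $\mathcal T$ of the first $t+1$ predictors. It is nonincreasing in $t$ and lies in $[0,\log K]$.

Fix $N\in(n,n+n']$. For a uniformly random set $\mathcal M$ of $r$ indices, Theorem 3 gives
$$E\{-\log\mathbb Q(y_{\mathcal M}\mid\mathcal T,y_{-\mathcal M})\}\le rh_{N-r}+CN\eta\ell.\tag{S13}$$
We compare the left side with the losses of the one-label predictions $q_i=\mathbb Q(y_i=\cdot\mid\mathcal T,y_{-i})$.

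Let $W$ be the $0$–$1$ label matrix, and put $B_b=\Pi_b/m_b+\rho I/N$ and $U_b=W^TB_bW$. Up to a constant,
$$\log w=-\tfrac12\sum_bm_b\log\det U_b+\sum_kg(n_k),\qquad g(t)=\tfrac12\Big(\sum_bm_b\Big)\log t+\log t!\,.$$
Work on the event (S12). There $\|U_b^{-1}\|\le C\beta$, and $|g''|\le C/N$ within distance $r$ of each $n_k$.

Linearize $\log w$ in $(U_b,n_k)$ at the true labeling, and call the result $\Phi$. It is a quadratic function of the label matrix, with Hessian $-\mathcal H$, where
$$0\preceq\mathcal H=\sum_bm_bB_b\otimes U_b^{-1}\preceq C\beta I .$$
By concavity of $\log\det$, we have $\log w\ge\Phi-Cr^2/N$ at labelings that differ from the true one in at most $r$ places.

Let $q_i^\sharp$ be the conditional law of the $i$th label under the weights $e^\Phi$, with the other labels at their true values. Let $\bar d_i$ be the mean change in the $i$th row of $W$ under $q_i^\sharp$. Gibbs' variational inequality, applied with the product of the $q_i^\sharp$, gives
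$$-\log\mathbb Q(y_{\mathcal M}\mid\mathcal T,y_{-\mathcal M})\ge-\sum_{i\in\mathcal M}\log q_i^\sharp(y_i)-\frac12\sum_{i\ne j\in\mathcal M}\bar d_i^T\mathcal H_{ij}\bar d_j-\frac{Cr^2}N.\tag{S14}$$
The average of the double sum over $\mathcal M$ is at most $(r/N)^2\bar d^T\mathcal H\bar d\le C\beta r^2/N$.

Next, let $\gamma_i$ be the largest value of $\sum_bm_b\|U_b^{-1/2}(U_b'-U_b)U_b^{-1/2}\|_F^2$, where $U_b'$ results from changing only $y_i$. Writing $(B_bW)_i$ for the $i$th row,
$$\gamma_i\le C\beta^2\sum_bm_b\{\|U_b^{-1/2}(B_bW)_i\|^2+(B_b)_{ii}^2\}.$$
We have $\mathrm{tr}(U_b^{-1}W^TB_b^2W)\le2K/m_b$ and $\mathrm{tr}B_b^2\le4/m_b$, so $\sum_i\gamma_i\le C\beta^2\eta N$. If $\gamma_i\le1/4$, a second-order expansion of $\log\det$ gives
$$-\log q_i(y_i)\le-\log q_i^\sharp(y_i)+\gamma_i+C/N .$$

Put $\tilde q_i=(1-\eta)q_i+\eta/K$, which has the same most probable label as $q_i$. Its log loss exceeds that of $q_i$ by at most $2\eta$, and never exceeds $C\ell$. Use the latter bound when $\gamma_i>1/4$ or (S12) fails. Then (S13), (S14) and exchangeability give
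$$E\{-\log\tilde q_N(y_N)\}-h_{N-1}\le h_{N-r}-h_{N-1}+C\Big(\frac{N\eta\ell}r+\frac{\beta r}N+\beta^2\eta\ell\Big).$$
The left side is the expected divergence of $\tilde q_N$ from the true conditional law. The differences $h_{N-r}-h_{N-1}$ sum over $N$ to at most $r\log K$. So the right side is at most $C\beta\varepsilon$ for some $N$, which proves the second assertion. ∎

### S5. Proof of Theorem 2

Under (3.1), $\eta\ell+s\log(ep/s)/n\to0$ uniformly on $\mathcal P_n$, where $s=\min(s_n,p)$. Theorem 1, with $n'/n\to0$ slowly enough, gives the first assertion.

Suppose that (3.1) fails, and write $s=s_n$. Along a subsequence and for some $\gamma>0$, one of two cases holds:

1. $s\log(ep_n/s)\ge\gamma n$;
2. $s/n\to0$ and $s\log^2\kappa_n\ge\gamma n$.

Constants may now depend on $\gamma$ and $B$. In both cases we use equally likely classes $N(\pm a\Sigma^{1/2}u,\Sigma)$, where $\Sigma$ is fixed, $u$ is a random unit vector, and $a\le\Delta_0$ is a small constant.

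**A bound for all classifiers.** In an orthonormal basis, take $t$ disjoint groups of $g=\lfloor p/t\rfloor$ coordinates. Independently in each group, let $u$ have one entry $\pm t^{-1/2}$, with uniform position and sign. Suppose that $t\log(eg)\ge cn$. We show that every classifier trained on $Bn$ observations has average error at least
$$1/2-Ca^{3/2}.\tag{S15}$$

We may whiten the data. Let $\bar u$ be the posterior mean of $u$, and let $u'$ be a posterior draw. The mutual information of $u$ and $u'$ is at most $Bna^2/2$. For independent copies and $x=a\log(eg)$,
$$\log Ee^{tx\,u^Tu'}=t\log\{1+(\cosh x-1)/g\}\le Cta^2 .$$
The variational formula for relative entropy now gives
$$E\|\bar u\|^2=E\,u^Tu'\le(Bna^2/2+Cta^2)/(tx)\le Ca .$$
The two predictive densities differ at $z$ by $2\varphi(z)e^{-a^2/2}E\{\sinh(au^Tz)\mid\text{data}\}$, where $\varphi$ is the standard normal density. Their $L_1$ distance is at most $2a\|\bar u\|+Ca^3$, and (S15) follows.

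It remains to show, in each case, that the average oracle error is at most $1/2-ca$ for all small $a$.

**Case 1.** Take $p=p_n$, $\Sigma=I$, $t=s$ and the standard basis. With $A$ the support of $u$, the oracle attains the Bayes error $\Pr\{N(0,1)>a\}\le1/2-ca$.

**Case 2.** Multiply the oracle's training predictors by their signs $\pm1$, and let $\hat\Sigma$ be their sample covariance. Its law does not depend on $u$. To simplify notation we write $n$ for its $n-1$ degrees of freedom, which affects only constants.

Use Example 1 with $\delta=\sqrt{s/n}$, $J=\lfloor\alpha/\delta^2\rfloor$ and $\lambda_j=e^{j\delta}$, where $\alpha$ is a small constant. Then $p=sJ\sim\alpha n$ and $\log\kappa\le\alpha/\delta\le\log\kappa_n$. Work in the basis $\{v_{ji}\}$ and take $t=p$, so that (S15) applies.

*Step 1: spectral filters.* Write $\hat\Sigma=\Sigma^{1/2}Z^TZ\Sigma^{1/2}/n$ and $\hat G=Z\Sigma Z^T/n$. For $x\in\mathcal X=[3\lambda_1,\lambda_J/3]$, put
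$$z=x(1+\mathrm i\delta),\qquad\mathfrak m=n^{-1}\mathrm{tr}(\hat G-z)^{-1}.$$
The measure $dx/x$ gives $\mathcal X$ mass $(1+o(1))J\delta$. For every $\sigma>0$ and large $n$,
$$\int_{\mathcal X}\frac{dx}{|\sigma-z|}\le C\{J\delta+\log(1/\delta)\}\le2CJ\delta,\qquad\int_{\mathcal X}\mathrm{Im}\frac1{\sigma-z}\,dx\le C,\tag{S16}$$
with $C$ absolute. The matrix $\hat G$ has $p$ positive and $n-p$ zero eigenvalues. So the $dx/x$-averages of $|x\mathfrak m+1|$ and of $x\,\mathrm{Im}\,\mathfrak m$ are at most $C\alpha+\delta$ and $C\delta$, respectively.

For every data set, at least half of $\mathcal X$ in this measure therefore has $|x\mathfrak m+1|\le1/2$ and $x\,\mathrm{Im}\,\mathfrak m\le C\delta$. For such $x$, the eigenvalue $\lambda_j$ nearest to $-1/\mathrm{Re}\,\mathfrak m$ satisfies
$$\lambda_j\in[x/3,3x],\qquad|1+\lambda_j\mathfrak m|\le C_1\delta.\tag{S17}$$
Define
$$f_j(\sigma)=\int_{\mathcal X}1\{|1+\lambda_j\mathfrak m|\le(C_1+6)\delta\}\ \mathrm{Im}\frac1{\sigma-z}\,dx .$$
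These functions depend on the data only through the eigenvalues of $\hat\Sigma$. For each $x$, at most $C$ of the indicators are nonzero. By (S16), $\sum_jf_j\le C$.

*Step 2: the filters find the eigenvectors.* Fix $v=v_{ji}$ and put $\zeta=Zv$. Let $\hat G_v=\hat G-\lambda_j\zeta\zeta^T/n$, which is independent of $\zeta$, and define $\mathfrak m_v$ from it as above. The Schur complement formula and the rank-one bound (Bai and Silverstein, 2010) give
$$v^T(\hat\Sigma-z)^{-1}v=\frac{-1}{z\{1+\lambda_j\zeta^T(\hat G_v-z)^{-1}\zeta/n\}},\qquad|\mathfrak m-\mathfrak m_v|\le\frac1{n\delta x}\le\frac\delta x .$$
Let $\mathcal B_v(x)$ be the event that $\lambda_j\in[x/3,3x]$ and $|1+\lambda_j\mathfrak m_v|\le(C_1+3)\delta$. It is independent of $\zeta$, it is implied by (S17), and it forces the indicator in $f_j$ to equal one.

On $\mathcal B_v(x)$, the variable $\zeta^T(\hat G_v-z)^{-1}\zeta/n$ has conditional mean $\mathfrak m_v$ and variance $2\,\mathrm{Im}\,\mathfrak m_v/(n\delta x)\le C\delta^2/x^2$. So, with conditional probability at least $1/2$,
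$$\mathrm{Im}\,v^T(\hat\Sigma-z)^{-1}v\ge\delta x\,|v^T(\hat\Sigma-z)^{-1}v|^2\ge\frac c{\delta x}.$$
Eigenvalues of $\hat\Sigma$ above $2x$ contribute at most $\delta/x$ to the left side. All other eigenvalues $\sigma$ have $\lambda_j/\sigma\ge1/6$. Hence
$$\sum_{j,i}\lambda_j^{1/2}E\,v_{ji}^T\hat\Sigma^{-1/2}f_j(\hat\Sigma)v_{ji}\ge\frac c\delta\int_{\mathcal X}\sum_v\Pr\{\mathcal B_v(x)\}\frac{dx}x\ge csJ=cp.\tag{S18}$$

*Step 3: the oracle's rule.* The oracle knows the coordinates $u_{ji}$, and it forms
$$\hat\theta=\sqrt J\sum_{j,i}u_{ji}\,\hat\Sigma^{-1/2}f_j(\hat\Sigma)e_i .$$
This vector is equivariant under $\mathbb G_A$. Put $b=\Sigma^{1/2}\hat\theta$, and average over both $u$ and the data.

Changing the signs of the $v_{ji}$ preserves the law of $\hat\Sigma$ and its eigenvalues. So $E\,u^Tb$ equals $p^{-1}$ times the left side of (S18), and $E\,u^Tb\ge c$. Since $\sum_jf_j^2\le C$, we also have $E\|b\|^2\le CE\|(Z^TZ/n)^{-1}\|\le C$.

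Classify a new point $x_0$ by the sign of $c_1\hat\theta^Tx_0+\zeta_0$, where $\zeta_0$ is an independent standard normal variable. Given $u$ and the training data, the error is $\Pr\{N(0,1)>a\psi\}$, where
$$\psi=\frac{c_1u^Tb}{(1+c_1^2\|b\|^2)^{1/2}} .$$
We have $|\psi|\le1$ and $\psi\ge c_1u^Tb-c_1^2\|b\|^2$. So $E\psi\ge c$ for a small constant $c_1$, and the average error is at most $1/2-ca+Ca^3$. The rule has the same error at every $UP$, so this bounds the average oracle error. Comparing with (S15) for small $a$ completes the proof. ∎

## References

Bai, Z. and J. W. Silverstein (2010). *Spectral Analysis of Large Dimensional Random Matrices* (2nd ed.). Springer.

Cai, T. and W. Liu (2011). A direct estimation approach to sparse linear discriminant analysis. *Journal of the American Statistical Association 106*, 1566–1577.

Cai, T. and L. Zhang (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *Journal of the Royal Statistical Society, Series B 81*, 675–705.

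Chernozhukov, V., C. Hansen, and Y. Liao (2017). A lava attack on the recovery of sums of dense and sparse signals. *Annals of Statistics 45*, 39–76.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Volume 1, 317–366.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli 22*, 1–37.

Dobriban, E. and S. Wager (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Annals of Statistics 46*, 247–279.

Goldenshluger, A. and A. Tsybakov (2001). Adaptive prediction and estimation in linear regression with infinitely many parameters. *Annals of Statistics 29*, 1601–1619.

Lu, T., G. J. Goodhill, and H. Hu (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.

Mai, Q., Y. Yang, and H. Zou (2019). Multiclass sparse discriminant analysis. *Statistica Sinica 29*, 97–111.

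Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Nava, A., P. Bühlmann, and F. Sigrist (2026). Spectrally deconfounded gradient boosting. arXiv:2607.09371.

Orlitsky, A. and A. T. Suresh (2015). Competitive distribution estimation: why is Good–Turing good. *Advances in Neural Information Processing Systems 28*.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability 18*(82), 1–9.

Stark, T., G. Köstenberger, and N. Dörnemann (2026). Beyond weak convergence of signed spectral measures: eigenvector overlaps and high-dimensional prediction risk. arXiv:2611.14836.

Wang, N., S. Ren, and Q. Mai. Linear discriminant analysis with sparse and dense signals. *Statistica Sinica*.

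Yang, Y. and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics 27*, 1564–1599.

Yekutieli, D., D. Xiang, J. Wallin, and M. Bogdan (2026). Hierarchical Bayesian estimation of covariance matrices. arXiv:2606.24751.

Zhou, X., P. Carbonetto, and M. Stephens (2013). Polygenic modeling with Bayesian sparse linear mixed models. *PLoS Genetics 9*, e1003264.
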